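# SHORTEST PERFECT SPLINE KERNELS: EXACT LENGTHS FOR INFINITELY MANY ORDERS AND THE COST OF SYMMETRY

Claude

*Autonomous unpublished manuscript*

This paper treats non-negative kernels whose $m$-th derivative has constant modulus and is constant on each of $N$ equal cells. The least possible $N$ is found up to a factor $m^{O(1)}$ for all $m$, and exactly for infinitely many $m$. The same results hold for Byrnes' problem on polynomials with coefficients $\pm1$. For every sufficiently large power of two $N$ the highest possible order is found exactly. The Symmetry Conjecture of Buhler, Golan, Pratt and Wagon is disproved.

Schlee (1979) estimates the $r$-th derivative of a density or regression curve from binned data. For on-line computation he proposes a spline kernel which is determined by a table of the signs of its derivative of order $m=r+2$. His table is the Thue–Morse sequence of length $2^m$, so its size doubles with each further derivative. We ask how long such a table has to be.

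If the kernel may change sign, this is Byrnes' problem: find the least length $N^*(m)$ of a polynomial with coefficients $\pm1$ which is divisible by $(1-x)^m$. The same number is the least size of a two-treatment design on equally spaced runs that is orthogonal to all polynomial trends of degree below $m$; see Cox (1951). Necessary conditions on the length are due to Roth, Siegel and Vardy (1994) and Boyd (1997). Freiman and Litsyn (1999) settled the case of fixed $m$ and sufficiently large $N$. Exact values of $N^*(m)$ have been published for $m\le9$, by Boyd (1997, 2002), Berend and Golan (2006) and Buhler, Golan, Pratt and Wagon (2021). The last paper also contains Stong's example of order 52 and length $2^{51}$, and the conjecture that symmetry can always be imposed without changing the length. The published upper bounds known to us are exponential in $m$.

Our main result, Theorem 1, says that the congruence conditions used in these papers are also sufficient, provided that $N$ is large and the conditions hold with small margins. It produces non-negative kernels, and it has the following consequences.

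* For infinitely many $m$ the least length is exactly an explicit product of prime powers (Theorem 2).
* On Schlee's $2^j$ cells the highest order is exactly $\lfloor j\log_32\rfloor+\lfloor (j-1)\log_32\rfloor$, for all large $j$ (Theorem 5).
* The Symmetry Conjecture fails for every large $m\equiv2 \pmod 6$ (Theorem 6).

The kernels also have asymptotically the same mean square error constant as the standard polynomial kernel (Theorem 3).

Existence is proved by a local limit theorem. This method was used by Freiman and Litsyn for fixed $m$, and by Kuperberg, Lovett and Peled (2017) for combinatorial designs. We apply it modulo an auxiliary polynomial of small norm, and combine it with a dual form of Boyd's norm argument. The tables are not explicit, and no numerical value is given for "large". The problem depends on the requirement of constant modulus: without it, a B-spline with $m+1$ cells would do.

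**1. Description of the kernels.** We identify a finite sequence $(P_i)$ with the Laurent polynomial $P(x)=\sum P_ix^i$. Let $m\ge2$ and $\sigma=(-1)^m$, and put $P^*(x)=\sigma x^{N-1}P(1/x)$.

A *table* of length $N$ and order $m$ is a sequence $\varepsilon_0,\dots,\varepsilon_{N-1}\in\{\pm1\}$ such that $(1-x)^m$ divides $\varepsilon(x)$. It is *symmetric* if $\varepsilon^*=\varepsilon$. Divide $[-1,1]$ into $N$ equal cells. Let $e(z)=\varepsilon_i$ on the $i$-th cell and $e(z)=0$ elsewhere, and put

$$(1.1)\qquad k_\varepsilon(y)=\int_{-1}^y\frac{(y-z)^{m-1}}{(m-1)!}\,e(z)\,dz .$$

Order $m$ means that $e$ is orthogonal to the polynomials of degree below $m$. Thus $k_\varepsilon$ vanishes outside $[-1,1]$. It has $m-1$ continuous derivatives, and it is even if the table is symmetric.

The table is *positive* if $k_\varepsilon>0$ on $(-1,1)$. In this case $(1-x)^{m+1}$ does not divide $\varepsilon(x)$, since otherwise $\int k_\varepsilon=0$. The kernel $k=k_\varepsilon/\int k_\varepsilon$ then satisfies all the conditions (1.6) of [18]. We do not require the maximum to lie at the centre; the theorems of [18] do not use this property. Schlee's table $\prod_{j<m}(1-x^{2^j})$ is symmetric and positive.

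We recall the necessary conditions of [4, 5, 17]. Let $2^v$ be the largest power of two dividing $N$. Write $\Phi_b$ for the cyclotomic polynomials, $\varphi$ for Euler's function and $\Lambda$ for von Mangoldt's function. Modulo 2 every table equals

$$(1.2)\qquad 1_N(x):=\sum_{i=0}^{N-1}x^i\equiv(1+x)^{2^v-1}\prod_{b\mid N,\ b>1\text{ odd}}\Phi_b(x)^{2^v}.$$

The $\Phi_b$ with odd $b$ are pairwise coprime modulo 2. Hence

$$(1.3)\qquad 2^v>m .$$

For an odd prime power $q=p^a$ put $\tau(q)=\varphi(q)/\log p$. If $q\nmid N$ and $\zeta$ is a primitive $q$-th root of unity, then $\varepsilon(\zeta)\ne0$ by (1.2). Its norm is a multiple of $p^m$ and has modulus at most $N^{\varphi(q)}$. Therefore

$$(1.4)\qquad m\le\tau(q)\log N\quad\text{for every odd prime power } q\nmid N .$$

For an odd prime $p\nmid N$ there is a finer condition. Let $N_j$ be the number of $i\in[0,N)$ with $i\equiv j \pmod p$, and let $\zeta=e^{2\pi\mathrm i/p}$. We call $\delta\in\mathbb Z^{\mathbb Z/p}$ a *residue vector* if

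$$\sum_j\delta_j=0,\qquad \delta_j\equiv N_j \pmod 2,\qquad \delta(\zeta)=\sum_j\delta_j\zeta^j\in(1-\zeta)^m\mathbb Z[\zeta].$$

It is *symmetric* if $\delta_{N-1-j}=\sigma\delta_j$. Let $D_p$, resp. $D_p^{\rm sym}$, be the infimum of $\max_j|\delta_j|$ over all, resp. all symmetric, residue vectors. The sums of a table over the residue classes form a residue vector. So a table, resp. a symmetric table, can exist only if

$$(1.5)\qquad pD_p<N+p,\qquad\text{resp.}\qquad pD_p^{\rm sym}<N+p .$$

The map $\delta\mapsto\delta(\zeta)$ is a bijection from the integer vectors of sum zero onto $(1-\zeta)\mathbb Z[\zeta]$. Also $(1-\zeta)^{p-1}/p$ is a unit, and the $N_j$ are not all even. It follows that

$$(1.6)\qquad \delta\ne0,\qquad p^{\lfloor (m-1)/(p-1)\rfloor}\mid\delta_j,\qquad pD_p\ge e^{m/\tau(p)},$$

the last inequality by taking norms.

**2. Auxiliary lemmas.** In this section $N$ is large and even, and $2\le m\le(\log N)^2$. We put $\lambda=\log N$ and $\ell=\log\log N$. The notation $X\lesssim Y$ means $|X|\le\lambda^cY$ with an absolute constant $c$. The distance from $t$ to the nearest integer is $\|t\|$. Further let

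$$A=\lfloor N^{2/3}\rfloor,\qquad J=\mathbb Z\cap[A,N-A),\qquad |\psi|^2=\sum_{i\in J}|\psi(i)|^2,\qquad |\psi|_\infty=\max_{i\in\mathbb Z\cap[0,N]}|\psi(i)| .$$

Let $\omega\neq1$ be a root of unity of order $\lesssim1$, let $\pi$ be a polynomial of degree $\lesssim1$, and let $I$ be an interval of integers. The real and imaginary parts of $\pi$ have $\lesssim1$ monotone pieces, so partial summation gives

$$(2.1)\qquad \sum_{i\in I}\omega^i\pi(i)\lesssim\max_I|\pi| .$$

The first lemma is a version, with control of the degree, of known bounds for the Erdős–Szekeres problem. The weights are those of Atkinson [2]. Random choice of the factors goes back to Odlyzko [15]; see also [13].

**Lemma 1.** *There is an $F\in\mathbb Z[x]$ of even degree $d\le m^2+1$, with leading and constant coefficients $\pm1$, such that all zeros of $F$ are roots of unity of order at most $m$, the zero $1$ has multiplicity exactly $m$, and $\sum|F_i|\le N^{1/10}$.*

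*Proof.* It suffices to find $j_1,\dots,j_m\in\{1,\dots,m\}$ such that the coefficients of $\prod(1-x^{j_l})$ have absolute sum $\exp O(m^{2/5})$. If the degree is odd we then multiply by $1+x$. For bounded $m$ take all $j_l=1$.

For large $m$ let $Y=\lceil m^{2/3}\rceil$ and $t=2m/(Y(Y-1))$. Divide $[0,m]$ into consecutive intervals of lengths $t(Y-j)$, $1\le j<Y$. Choose independent uniform points in $(l-1,l)$, $1\le l\le m$, and let $j_l$ be the index of the interval containing the $l$-th point. At most $Y$ of the $j_l$ are non-constant.

On $|z|=1$ the product $\prod_j|1-z^j|^{Y-j}$ is the modulus of a Vandermonde determinant, so it is at most $Y^{Y/2}$ by Hadamard's inequality. The same bound holds inside the circle. Hence for $|z|=1-m^{-2}$ the sum $\sum_l\log|1-z^{j_l}|$ has expectation at most $m\log Y/(Y-1)$. Its terms lie in $[-2\log m,\log2]$. By Hoeffding's inequality it exceeds $2m^{2/5}$ with probability at most $\exp(-cm^{2/15}/\log^2m)$.

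Some choice therefore keeps the sum at most $2m^{2/5}$ at $m^2$ equally spaced points of this circle. The product has degree below $m^2$, and discrete Fourier inversion bounds each coefficient by $4\exp(2m^{2/5})$. ∎

We fix this $F$. For a sequence $\psi$ on $\mathbb Z$ write $\langle\psi,P\rangle=\sum P_i\psi(i)$. We say that $P$ *annihilates* $\psi$ if $\langle\psi,x^iP\rangle=0$ for all $i$. Let $E$ be the space of sequences annihilated by $F$. It is invariant under shifts and reflections. Each $\psi\in E$ has a unique expansion

$$\psi(i)=\sum_\zeta\zeta^i\pi_\zeta(i),$$

where $\zeta$ runs over the zeros of $F$ and $\pi_\zeta$ is a polynomial of degree less than the multiplicity of $\zeta$. In particular $\deg\pi_1<m$.

Inequalities like the following are known for exponential sums [9]. We prove the forms we need.

**Lemma 2.** *Let $\psi\in E$. For $\sqrt N\le n\le N$ and either choice of sign,*

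$$(2.2)\qquad |\psi(i)|^2\lesssim n^{-1}\sum_{j=1}^n|\psi(i\pm j)|^2 .$$

*For every set $I$ of $d$ consecutive integers in $[0,N]$,*

$$(2.3)\qquad |\psi|_\infty\le(2N)^d\max_I|\psi| .$$

*Moreover*

$$(2.4)\qquad |\psi|_\infty\lesssim N^{-1/2}|\psi|,\qquad |\pi_\zeta|_\infty\lesssim N^{-1/2}|\psi| .$$

*Proof.* List the zeros of $F$ with multiplicity as $\zeta_0,\dots,\zeta_{d-1}$. For $i\ge0$, Newton interpolation gives

$$x^i\equiv\sum_{a<d}g_a(i)\prod_{c<a}(x-\zeta_c)\pmod F ,$$

where $g_a(i)$ is the complete symmetric function of degree $i-a$ in $\zeta_0,\dots,\zeta_a$. Thus $g_a(i)=0$ for $i<a$, $g_a(a)=1$ and $|g_a(i)|\le\binom ia$. Pairing with $\psi$ shows that the $g_a$ form a basis of $E$. After a shift or reflection it also gives (2.3).

Proof of (2.2). Let $\Gamma_n$ be the Gram determinant of the $g_a$ on $\{0,\dots,n-1\}$. Then $\Gamma_d=1$, and $\Gamma_{n+1}\le(n+1)^{d^2}$ by Hadamard's inequality. The formula for a rank-one update gives $\Gamma_{n+1}/\Gamma_n=1+\gamma_n$, where

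$$\gamma_n=\max_{0\ne\psi\in E}\ |\psi(n)|^2\Big/\sum_{0\le i<n}|\psi(i)|^2 .$$

By shift invariance $\gamma_n$ is non-increasing. Hence $(1+\gamma_n)^{n-d+1}\le(n+1)^{d^2}$, and so $\gamma_n\lesssim1/n$.

Proof of (2.4). Taking $n=\lfloor N/3\rfloor$ in (2.2) we get $|\psi|_\infty^2\lesssim N^{-1}(|\psi|^2+(2A+1)|\psi|_\infty^2)$. This proves the first inequality. Now expand $|\psi|^2$ in components. By (2.1) and the first inequality, each cross term is $\lesssim N^{-1}|\pi_\zeta||\pi_{\zeta'}|$. Hence $\sum|\pi_\zeta|^2\le2|\psi|^2$, and the second inequality follows from the first. ∎

The next lemma rounds a real sequence to signs without changing its class modulo $F$.

**Lemma 3.** *Let $u$ be real and supported on $J$, with $|u_i|\le1-N^{-1/100}$. Suppose that $u\equiv R\pmod F$ for some $R\in\mathbb Z[x^{\pm1}]$ with $R\equiv\sum_{i\in J}x^i\pmod2$. Then there are signs $\varepsilon_i$, $i\in J$, such that $\varepsilon\equiv R\pmod F$ and all partial sums of $\varepsilon-u$ have modulus at most $2N^{0.55}$. If $u^*=u$ and $R^*=R$, we may also require $\varepsilon^*=\varepsilon$.*

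*Proof.* In the general case let $J_0=J$ and $e_i=x^i$, and let $E_0$ consist of the real sequences in $E$. In the symmetric case let $J_0$ be the left half of $J$ and $e_i=x^i+\sigma x^{N-1-i}$, and let $E_0$ consist of the real $\psi\in E$ with $\psi(N-1-i)=\sigma\psi(i)$.

The $d$ monomials with $(N-d)/2\le i<(N+d)/2$ are a basis of $\mathbb Z[x^{\pm1}]/(F)$, and $*$ exchanges them in pairs up to sign. So the $e_i$ with $i\in J_0$ in this range are a basis of that lattice, resp. of its $*$-invariant sublattice. Call the lattice concerned $\mathcal M$. Its characters are $e_i\mapsto\exp(2\pi\mathrm i\psi(i))$, with $\psi\in E_0$ taken modulo integer sequences. The values of $\psi$ at the basis indices are coordinates on this torus.

Let $\xi_i\in\{0,1\}$, $i\in J_0$, be independent with means $(1+u_i)/2$. Modulo $F$ the expectation of $\sum\xi_ie_i$ is $T=(R+\sum e_i)/2$, which belongs to $\mathcal M$. By Fourier inversion

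$$(2.5)\qquad \mathbb P\Big(\sum\xi_ie_i\equiv T\Big)=\int\prod_{i\in J_0}\mathbb E\exp\big(2\pi\mathrm i\,\psi(i)(\xi_i-\mathbb E\xi_i)\big)\,d\psi .$$

Each factor has modulus at most $\exp(-2N^{-1/100}\|\psi(i)\|^2)$. So the region where $\sum_J\|\psi(i)\|^2>N^{1/10}$ contributes at most $\exp(-N^{9/100})$.

Now let $\sum_J\|\psi(i)\|^2\le N^{1/10}$. The set $J$ contains at least $\sqrt N/3$ disjoint blocks of length $\lceil\sqrt N\rceil$, and on one of them $\|\psi(i)\|\le2N^{-1/5}$. Let $z(i)$ be the nearest integers on this block. If $x^iF$ is supported in the block, then $\langle z,x^iF\rangle$ is an integer of modulus at most $2N^{-1/10}$, hence zero. Thus $z$ extends to an integer sequence in $E$.

Put $\eta=\psi-z$. Suppose that $|\eta(i)|=\|\psi(i)\|$ on a subinterval of $J$ containing the block. At an adjacent point (2.2) gives $|\eta(i)|^2\lesssim N^{-2/5}$, so the equality holds there as well. By induction it holds on all of $J$. Hence $|\eta|^2\le N^{1/10}$. In the symmetric case $z$ is symmetric on $J$, being the nearest integer to $\psi$ there. It is then symmetric everywhere, so $\eta\in E_0$.

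On the set $\Omega=\{\eta\in E_0:|\eta|^2\le N^{1/10}\}$ we have $|\eta|_\infty\lesssim N^{-9/20}$ by (2.4). Hence $\Omega$ maps one-to-one onto the remaining region of the torus. On $\Omega$ the integrand is

$$\exp\Big(-2\pi^2\sum_{J_0}\eta(i)^2\operatorname{Var}\xi_i+O\Big(\sum_{J_0}|\eta(i)|^3\Big)\Big),$$

and the error term tends to zero uniformly. So the real part is positive on $\Omega$, and it is at least an absolute constant where $|\eta|\le1$. By (2.3) the latter set has measure at least $(2N)^{-d(d+1)}$. Therefore the probability (2.5) is at least $\exp(-N^{1/50})$.

Put $\varepsilon=\sum(2\xi_i-1)e_i$. By Hoeffding's inequality, the probability that $\varepsilon-u$ has a sum of modulus above $N^{0.55}$ on some subinterval of $J_0$ is at most $2N^2\exp(-N^{1/10}/2)$. This is smaller than (2.5), and the lemma follows. ∎

The arithmetic obstructions to rounding come from small sequences with integer $m$-th differences. The following lemma describes them.

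**Lemma 4.** *For every $c_1$ there is a $c_2$ with the following property for large $N$. Let $\psi\in E$ be real with $|\psi|\le\lambda^{c_1}N^{-1/2}$, and let $\chi(i)=\langle\psi,x^i(1-x)^m\rangle$ be an integer for all $i$. Then the minimal polynomial annihilating $\chi$ is $M=\prod_{b=2}^m\Phi_b^{\mu_b}$, where $\varphi(b)\mu_b\le U_b$ and*

$$(2.6)\qquad U_b=\begin{cases}(m/\lambda)\,\Lambda(b)\,(1+c_2\ell/\lambda)&\text{if } b \text{ is a prime power},\\ (m/\lambda)\,c_2\ell^2/\lambda&\text{otherwise.}\end{cases}$$

*Proof.* Here the constants $c$ may depend on $c_1$. Since $\chi$ is rational, so is $M$. As $M$ divides $F/(1-x)^m$, it has the stated form. Put $\nu_b=\varphi(b)\mu_b$, with $\nu_b=0$ for $b=1$ and for $b>m$.

Suppose $\mu=\mu_b\ge1$, and let $\zeta$ be a primitive $b$-th root of unity. Then $\pi_\zeta(i)=a_\zeta i^{\mu-1}/(\mu-1)!+\cdots$ with $a_\zeta\neq0$. By (2.4), $|\pi_\zeta|_\infty\le\lambda^c/N$. Taking the $(\mu-1)$-th difference with step $\lfloor N/d\rfloor$ gives

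$$|a_\zeta|\le(\lambda^c/N)^\mu .$$

The polynomial $(1-x)^mM(x)/(x-\zeta)$ annihilates all the other components of $\psi$. Hence

$$\Big\langle\chi,\frac{M(x)}{x-\zeta}\Big\rangle=a_\zeta\,\zeta^{\mu-1}(1-\zeta)^m\,\Phi_b'(\zeta)^\mu\prod_{a\ne b}\Phi_a(\zeta)^{\mu_a}.$$

The left side is a non-zero element of $\mathbb Z[\zeta]$, and its conjugates are obtained by varying $\zeta$. So the product over all primitive $\zeta$ has modulus at least 1.

We have $\prod|1-\zeta|=e^{\Lambda(b)}$. Also $\prod|\Phi_b'(\zeta)|\le b^{\varphi(b)}$, because $\Phi_b'(\zeta)$ divides $b$. For $a<b$ the resultant of $\Phi_a$ and $\Phi_b$ has modulus $e^{\varphi(a)\Lambda(b/a)}$ if $a\mid b$, and modulus 1 otherwise [1]. Taking logarithms and using $\varphi(ab)\ge\varphi(a)\varphi(b)$, we obtain

$$(2.7)\qquad \lambda\nu_b\le m\Lambda(b)+c\ell\nu_b+\sum_{a\mid b}\Lambda(a)\nu_{b/a}+\sum_{a\le m}\frac{\Lambda(a)}{\varphi(a)}\nu_{ab}.$$

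This holds trivially when $\mu_b=0$. The coefficients of the $\nu$'s on the right have sum at most $c\ell$.

Applying (2.7) to the largest $\nu_b$ gives $\max\nu_b\le cm\ell/\lambda$. Substituting this bound gives

$$\nu_b\le(m/\lambda)\big(\Lambda(b)+c\ell^2/\lambda\big)\quad\text{for all } b,$$

which proves the second case of (2.6). If $b$ is a power of $p$, every index $b'$ on the right of (2.7) has $\Lambda(b')\le\log p$. Hence $\nu_{b'}\le2(m/\lambda)\log p$, and one more substitution proves the first case. ∎

Let $P_l$ be the Legendre polynomials; their properties used below are in [19]. For $|y|\le1$ put

$$\kappa(y)=\frac{(1-y^2)^{m-1}}{2^{m-1}(m-1)!},\qquad\text{so that}\quad \kappa^{(m-1)}(y)=P_{m-1}(-y).$$

**Lemma 5.** *Let $n=m-1$. Suppose that $w,\dots,w^{(n-1)}$ are absolutely continuous on $[-1,1]$ and vanish at $\pm1$, and that $w^{(n)}$ has $L_2$-norm at most $\eta$. Then, with an absolute constant $c$,*

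$$(2.8)\qquad |w(y)|\le c\,n\,\eta\,\kappa(y)/(1-y^2).$$

*Proof.* For $n=1$ this follows from $|w|\le\sqrt2\,\eta$. Let $n\ge2$ and $\rho=(1-y^2)^{1/2}$. The Legendre expansion of $w^{(n)}$ contains only terms with $l\ge n$. The $n$-fold integral of $P_l$ from $-1$ is

$$I_l(y)=\frac{(l-n)!}{(l+n)!}(y^2-1)^nP_l^{(n)}(y).$$

The bound $|P_l^{(n)}|\le P_l^{(n)}(1)$ gives $|I_l|\le\kappa$. The addition theorem gives $\rho^n|P_l^{(n)}|\le((l+n)!/(l-n)!)^{1/2}$. So for $l\ge l_0=4n/\rho$,

$$|I_l|\le\rho^n(l-n+1)^{-n}\le(l_0/l)^n\kappa .$$

By the Cauchy–Schwarz inequality, $w^2\le\eta^2\sum_{l\ge n}(2l+1)I_l^2\le c\,\eta^2l_0^2\kappa^2$. ∎

**Lemma 6** (Håstad [12])**.** *Let $\mathcal L$ be a discrete subgroup of a $d$-dimensional Euclidean space and let $y$ be a point of this space. Then*

$$\operatorname{dist}(y,\mathcal L)\le(6d^2+2)\sup_\psi\|\psi(y)\|/|\psi| ,$$

*where $\psi$ runs over the non-zero linear functionals that are integer-valued on $\mathcal L$, and $|\psi|$ is the dual norm.*

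For $y$ in the span of $\mathcal L$ this is Håstad's theorem, with the constant $6d^2+1$. The component of $y$ orthogonal to the span is bounded by the same supremum, as one sees from small functionals that vanish on $\mathcal L$.

**3. Existence of kernels.** The following theorem is a converse to (1.3)–(1.5).

**Theorem 1.** *For every $K\ge1$ there are $C\ge1$ and $N_0$ with the following property. Let $N\ge N_0$ and $m\ge2$. Call an odd prime power $q$ critical if*

$$q\nmid N\quad\text{and}\quad m>\tau(q)(\log N-C\log\log N).$$

*Assume that every critical $q$ is a prime, and that*

$$(3.1)\qquad 2^v>m\Big(1+C\,\frac{\log\log N}{\log N}\Big),$$

$$(3.2)\qquad \sum_{p\ \rm critical}pD_p\le N\big(1-(\log N)^{-K}\big).$$

*Then there is a positive table of length $N$ and order $m$. If (3.2) holds with $D_p^{\rm sym}$ in place of $D_p$, the table can be chosen symmetric. In both cases a positive multiple $\tilde k$ of $k_\varepsilon$ satisfies*

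$$(3.3)\qquad \Big(\int_{-1}^1\big(\tilde k^{(m-1)}-\kappa^{(m-1)}\big)^2\Big)^{1/2}\le N^{-1/9}.$$

*Proof.* By (1.6) and (3.2), condition (1.4) holds for critical and non-critical $q$ alike. Some odd prime $p=O(\lambda)$ does not divide $N$, so $m\le\lambda^2$ and Section 2 applies. A critical prime has $\tau(p)\le2\lambda$, and therefore $p\le\lambda^2$.

For each critical $p$ fix a residue vector $\delta^p$ that attains $D_p$, resp. $D_p^{\rm sym}$. We use Lemma 4 with $c_1=c_0+K+1$, where $c_0$ is the absolute constant appearing in Step 4. The constant $C$ is taken large in terms of the resulting $c_2$.

*Step 1. The forced factors.* Call $b$ *free* if its odd part divides $N$, and put

$$G=(1-x)^m\prod_{2\le b\le m,\ b\text{ free}}\Phi_b^{\lfloor U_b/\varphi(b)\rfloor}.$$

For odd $b$ we have $\Phi_{2^jb}\equiv\Phi_b^{\varphi(2^j)}\pmod2$. Modulo 2, the exponent of $1+x$ in $G$ is at most $m+\sum_jU_{2^j}\le m(1+c\ell/\lambda)$, which is less than $2^v$ by (3.1). For odd $b>1$ the exponent of $\Phi_b$ is at most $\sum_jU_{2^jb}=o(m)$. By (1.2), $G$ divides $1_N$ modulo 2.

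Let $b$ be non-free, so that it is divisible by an odd prime power $q\nmid N$. There are three cases.

* If $b$ is not a prime power, (1.4) and (2.6) give $U_b<\varphi(q)\le\varphi(b)$.
* If $b$ is a non-critical prime power, then $U_b\le\varphi(b)(1-C\ell/\lambda)(1+c_2\ell/\lambda)<\varphi(b)$.
* If $b$ is critical, (1.4) gives $U_b<2\varphi(b)$.

Consequently

$$(3.4)\qquad G\prod_{p\ \rm critical}\Phi_p\quad\text{annihilates every } \psi \text{ as in Lemma 4.}$$

*Step 2. An integer polynomial with the right residues.* We construct $R_0\in G\,\mathbb Z[x^{\pm1}]$ such that

$$(3.5)\qquad R_0\equiv1_N\pmod 2,\qquad R_0\equiv\delta^p\pmod{\Phi_p}\quad\text{for all critical } p,$$

and such that $R_0^*=R_0$ in the symmetric case.

Let $H_0$ be the polynomial with coefficients 0 and 1 that equals $1_N/G$ modulo 2. Let $p$ be critical and $\zeta=e^{2\pi\mathrm i/p}$. By the resultant formula, $G(\zeta)$ is $(1-\zeta)^m$ times a unit. The number $\delta^p(\zeta)-G(\zeta)H_0(\zeta)$ is divisible by the coprime elements $2$ and $G(\zeta)$. So it equals $2G(\zeta)\alpha_p$ with $\alpha_p\in\mathbb Z[\zeta]$. The $\Phi_p$ have pairwise resultants $\pm1$. By the Chinese remainder theorem there is an $H\in\mathbb Z[x]$ with $H(\zeta)=\alpha_p$ for every critical $p$. We take $R_0=G(H_0+2H)$.

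In the symmetric case put $H^\dagger=x^{N-1-\deg G}H(1/x)$, so that $(GH)^*=GH^\dagger$. Then $H_0^\dagger=H_0$ and $\zeta^{N-1-\deg G}\bar\alpha_p=\alpha_p$. The element $\theta=-\sum_{j=1}^{(p-1)/2}\zeta^j$ satisfies $\theta+\bar\theta=1$. We choose $H$ with $H(\zeta)=\theta\alpha_p$ for every critical $p$, and take $R_0=G(H_0+2H+2H^\dagger)$.

*Step 3. A real model of the table.* Define the continuous function

$$s(t)=\begin{cases}t,&0\le t\le A,\\ A\,P_{m-1}\Big(1-\dfrac{2(t-A)}{N-2A}\Big),&A\le t\le N-A,\\ -\sigma(N-t),&N-A\le t\le N.\end{cases}$$

For $0\le i<N$ put

$$u_i=s(i+1)-s(i)+\mathbf 1_J(i)\sum_{p\ \rm critical}\frac{p\,\delta^p_{i}}{N-2A}.$$

Then $u_i=1$ to the left of $J$ and $u_i=\sigma$ to the right of $J$. On $J$ the increments of $s$ are $\lesssim N^{-1/3}$, so (3.2) gives $|u_i|\le1-\frac34\lambda^{-K}$ there. In the symmetric case $u^*=u$.

The increments of $s$ form a polynomial in $i$ on each of three intervals. The periodic part of $u$ is a combination of $\lesssim1$ sequences $\omega^i$ with bounded coefficients, where each $\omega$ has critical order. Let $\zeta\ne1$ be a zero of $F$ and let $\deg\pi<d$. By (2.1),

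$$(3.6)\qquad \begin{aligned}&\sum u_i\zeta^i\pi(i)\lesssim|\pi|_\infty&&\text{if the order of } \zeta \text{ is not critical},\\ &\sum u_i\zeta^i-\delta^p(\zeta)\lesssim1&&\text{if } \zeta \text{ has critical order } p.\end{aligned}$$

We claim further that

$$(3.7)\qquad \sum u_i\pi(i)\lesssim N^{1/3}|\pi|_\infty\qquad\text{if }\deg\pi<m .$$

Let $|\pi|_\infty=1$. The periodic part contributes $\lesssim1$. The rest equals $-\sum_{0<i<N}s(i)\tilde\pi(i)$, where $\tilde\pi(t)=\pi(t)-\pi(t-1)$. By Markov's inequality, $|\pi|\le2$ on the real interval $[0,N]$ and $\tilde\pi\lesssim1/N$ on $[1,N]$. The terms outside $J$ therefore contribute $\lesssim A^2/N$. Since $\deg\tilde\pi<m-1$, we have $\int_A^{N-A}s\tilde\pi=0$. The sum over $J$ differs from this integral by at most the variation of the polynomial $s\tilde\pi$, which is $\lesssim A/N$. This proves (3.7).

*Step 4. Passage to a lattice point.* Give $\mathbb R[x^{\pm1}]/(F)$ the Euclidean norm which assigns to a class the least value of $|w|$ over its representatives $w$ supported on $J$. The dual space consists of the real sequences in $E$, with the norm $|\psi|$. A least representative is orthogonal to the multiples of $F$ supported on $J$, so it is the restriction to $J$ of an element of $E$.

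We apply Lemma 6 to the group $\mathcal L$ of integer multiples of $(1-x)^m$ and to the point $y=(u-R_0)/4$. Let $\psi\neq0$ be integer-valued on $\mathcal L$.

If $|\psi|>\lambda^{c_1}N^{-1/2}$, then trivially $\|\langle\psi,y\rangle\|/|\psi|\le\lambda^{-c_1}N^{1/2}$. Otherwise (3.4) applies. The components of $\psi$ of critical order then have constant $\pi_\zeta$, and all other components pair to zero with $R_0$. By (3.5)–(3.7) and (2.4), $\langle\psi,y\rangle\lesssim N^{-1/6}|\psi|$. So the same bound holds in this case too.

Hence there are an integer multiple $R_1$ of $(1-x)^m$ and a least representative $w'$ with

$$R_1\equiv y+w'\pmod F,\qquad |w'|\le(6d^2+2)\lambda^{-c_1}N^{1/2}.$$

In the general case put $R=R_0+4R_1$ and $w=4w'$. In the symmetric case put $R=R_0+2(R_1+R_1^*)$ and $w=2(w'+w'^*)$. Then

$$(3.8)\qquad (1-x)^m\mid R,\qquad R\equiv1_N\pmod2,\qquad R\equiv u+w\pmod F .$$

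By (2.4), $|w_i|\le\lambda^{c_0-c_1}=\lambda^{-K-1}$ with an absolute constant $c_0$.

We also need the partial sums of $w$. On $J$ write $w_i=\sum\zeta^i\pi_\zeta(i)$. By (2.4), $|\pi_\zeta|_\infty\lesssim1$, so the components with $\zeta\ne1$ have partial sums $\lesssim1$. For the real polynomial $\pi=\pi_1$, (3.8) gives $\langle\pi,u\rangle+\langle\pi,w\rangle=0$. By (2.4), (2.1) and (3.7),

$$N|\pi|_\infty^2\lesssim|\pi|^2\lesssim N^{1/3}|\pi|_\infty .$$

Thus $|\pi|_\infty\lesssim N^{-2/3}$, and all partial sums of $w$ are $\lesssim N^{1/3}$.

*Step 5. Rounding and positivity.* Put $\varepsilon_i=u_i$ outside $J$. Apply Lemma 3 to the restriction of $u+w$ to $J$ and to $R-\sum_{i\notin J}u_ix^i$. This gives signs with $\varepsilon\equiv R\pmod F$. They form a table of order $m$, which is symmetric in the symmetric case.

Let $S(t)$ be the linear interpolation of the partial sums $\sum_{i<t}\varepsilon_i$. Then $S=s$ outside $[A,N-A]$, and $|S-s|\le3N^{0.55}$ everywhere. Choose the positive multiple $\tilde k$ of $k_\varepsilon$ for which

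$$\tilde k^{(m-1)}(y)=S(t)/A,\qquad t=N(1+y)/2 .$$

For $A\le t\le N-A$ we have $s(t)/A-P_{m-1}(-y)\lesssim A/N$. The remaining $y$ have measure $4A/N$, and there this difference has modulus at most 2. Since $2/3-0.55>1/9$, this proves (3.3).

If $1-|y|\ge1/(4m^2)$, then (3.3) and Lemma 5 give $|\tilde k(y)-\kappa(y)|<\kappa(y)$. So $\tilde k(y)>0$.

Let $0<1+y\le1/(4m^2)$. Either $t\le A$ and $S(t)=t>0$, or else $s(t)\ge A/2$ because $|P_{m-1}'|\le m^2$. In both cases $\tilde k^{(m-1)}(y)>0$, and integration from $-1$ gives $\tilde k(y)>0$. In the same way $(-1)^{m-1}\tilde k^{(m-1)}>0$ for $0<1-y\le 1/(4m^2)$, and integration from $1$ gives $\tilde k>0$ there. ∎

**4. The least number of cells.** Let $N^+(m)$ be the least length of a symmetric positive table of order $m$. Let $B(m)$ be the least $N$ satisfying the two elementary conditions (1.3) and (1.4). Let $L(t)$ be the least common multiple of the odd prime powers $q$ with $\tau(q)\le t$.

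**Theorem 2.** *There is an absolute constant $c$ such that for all $m\ge2$*

$$(4.1)\qquad B(m)\le N^*(m)\le N^+(m)\le m^cB(m).$$

*Here $\log B(m)\sim(\tfrac12m\log m)^{1/2}$ as $m\to\infty$.*

*For every $\epsilon>0$ and all sufficiently large $v$, there are at least $2^{(1-\epsilon)v}$ orders $m\in(2^{v-1},2^v)$ for which*

$$(4.2)\qquad N^*(m)=N^+(m)=B(m).$$

*For these orders the common value is $2^vL(t)$ with $t=m/\log B(m)$.*

*Proof.* We use Theorem 1 with $K=1$. If no $q$ is critical, only (3.1) has to be checked, and the table is symmetric.

Proof of (4.1). Only the last inequality needs proof. Since $N^+(m)\le2^m$, we may assume that $m$ is large. Put $N=2^jB(m)$ with $(2m)^C\le2^j<2(2m)^C$. Then $\log N\le2m$, and (3.1) holds. For an odd prime power $q\nmid N$ we have

$$m/\tau(q)\le\log B(m)\le\log N-C\log\log N .$$

So no $q$ is critical, and Theorem 1 applies.

The size of $B(m)$. Put $T(x)=(x-1)/\log x$, so that $\tau(p)=T(p)$ for primes. The number of higher prime powers with $\tau(q)\le x$ is $O(x^{0.6})$. By the prime number theorem,

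$$(4.3)\qquad \log L(T(x))\sim x .$$

Also, every $N$ has an odd prime non-divisor $p\le(1+o(1))\log N$. So (1.4) forces $m\le(1+o(1))\log^2N/\log\log N$, which gives the lower bound for $\log B(m)$. For the upper bound take $x=(1+\epsilon)(\frac12m\log m)^{1/2}$ and $m<2^v\le2m$. By (4.3), $N=2^vL(T(x))$ satisfies (1.3) and (1.4) for large $m$.

Proof of (4.2). We may assume $\epsilon<1/4$. Define the large number $X$ by $X^2/\log X=0.6\cdot2^v$, and put $H=\lceil(2C+2)\log X\rceil$.

We use Westzynthius' theorem [20], which also follows from Rankin's construction [16]: the greatest number of consecutive integers that all have a prime factor at most $y$, divided by $y$, tends to infinity. Take $y=\frac12\epsilon\log X$. The product of the primes up to $y$ is at most $X^\epsilon$. By periodicity, $[X,1.1X]$ contains at least $cX^{1-\epsilon}$ disjoint intervals $[x,x+H]$ without primes. We discard the $O(X^{0.6})$ intervals whose image under $T$ contains $\tau(q)$ for a higher prime power $q$.

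For each remaining interval put $N=2^vL(T(x))$, and consider the integers $m$ with

$$(4.4)\qquad T(x)\log N<m\le T(x+H)(\log N-C\log\log N).$$

We have $\log N\sim x$ and $T(x+H)-T(x)\sim2C+2$. So there are at least $X$ such integers, and they lie between $0.55\cdot2^v$ and $0.75\cdot2^v$. Different intervals give different $m$. In total there are at least $cX^{2-\epsilon}\ge2^{(1-\epsilon)v}$ of them.

For such an $m$, condition (3.1) holds. If $q\nmid N$, then $\tau(q)>T(x)$ and hence $\tau(q)>T(x+H)$. By (4.4), $q$ is not critical. Theorem 1 gives $N^+(m)\le N$.

Conversely, let $N'\le N$ satisfy (1.3) and (1.4). Then $2^v\mid N'$. Every $q$ with $\tau(q)\le T(x)$ has $\tau(q)\log N'<m$ and so divides $N'$. Hence $N\mid N'$, and $B(m)=N$. Finally $T(x)<m/\log N<T(x+H)$, which gives the stated value of $t$. ∎

**5. The mean square error.** Let $r=m-2$. For a sample of size $n$ and bandwidth $h$, Theorem 1 of [18] gives the leading terms of the bias and variance of the binned estimator of a univariate density derivative $f^{(r)}(x)$. When the bins are so narrow that the discretization terms are negligible, these are

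$$\tfrac12h^2f^{(r+2)}(x)M_2(k)\quad\text{and}\quad\frac{f(x)V(k)}{nh^{2r+1}},\qquad M_2(k)=\int y^2k,\quad V(k)=\int(k^{(r)})^2 .$$

After minimization over $h$, the kernel enters the asymptotic mean square error through the scale-invariant factor

$$W(k)=\big(M_2(k)^{2r+1}V(k)^2\big)^{2/(2r+5)} .$$

The standard of comparison is the polynomial kernel $k_0=\kappa/\int\kappa$; see Gasser, Müller and Mammitzsch [11]. For $r=0$ it is Epanechnikov's kernel.

**Theorem 3.** *For the kernels $k$ given by Theorem 1, and for large $N$, the ratios $M_2(k)/M_2(k_0)$ and $V(k)/V(k_0)$ differ from 1 by at most $N^{-1/10}$. Consequently $W(k)$ is of order $(r+1)^2$. For the Thue–Morse kernel $W$ is of order $4^r$.*

*Proof.* Put $w=\tilde k-\kappa$. We have $\int\kappa/(1-y^2)\le\frac32\int\kappa$ and $\int y^2\kappa=\int\kappa/(2m+1)$. So (3.3) and Lemma 5 give $\int|w|\lesssim N^{-1/9}\int y^2\kappa$.

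The $L_2$-norm of $w^{(r)}$ is at most $2N^{-1/9}$. That of $\kappa^{(r)}=\pm(P_m-P_{m-2})/(2m-1)$ is of order $m^{-3/2}$. This proves the first assertion. Since $\int\kappa=2/(2m-1)!!$, Stirling's formula gives $W(k_0)\asymp(r+1)^2$.

On cells of length 1, the Thue–Morse kernel is the convolution of uniform densities on intervals of lengths $1,1,2,4,\dots,2^{m-1}$. After centring, $M_2\asymp4^m$. Its $r$-th derivative consists of $2^r$ disjoint signed copies of a fixed quadratic spline, multiplied by $2^{-m(m-1)/2}$. So $V\asymp2^{r-m(m-1)}$, and $W\asymp4^r$. ∎

In particular, for the orders in (4.2) a table of the least possible length can have $W(k)=(1+o(1))W(k_0)$.

**6. Exact thresholds for certain lengths.** When only one prime can be critical, Theorem 1 matches (1.5) up to a factor tending to 1.

**Theorem 4.** *Fix an odd prime $p$ and $K\ge1$. Let $N$ be sufficiently large, not divisible by $p$, and divisible by every odd prime power $q$ with $\tau(q)<\tau(p)$. Let $2\le m\le2^{v-1}$. Then a positive table of length $N$ and order $m$ exists if*

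$$(6.1)\qquad pD_p\le N\big(1-(\log N)^{-K}\big),$$

*and no table of length $N$ and order $m$ exists if $pD_p\ge N+p$. The same holds for symmetric tables, with $D_p^{\rm sym}$ in place of $D_p$.*

*Proof.* The negative statement is (1.5). Under (6.1), (1.6) gives $m\le\tau(p)\log N$. The values $\tau(q)$ are distinct, by unique factorization, and they tend to infinity. So there is a $c_p>0$ such that $\tau(q)\ge(1+c_p)\tau(p)$ for every odd prime power $q\ne p$ not dividing $N$. For large $N$ none of these is critical, and Theorem 1 applies. ∎

**6.1. Powers of two.** Schlee's table of length $2^j$ has order $j$. The best order is about $1.26j$.

**Theorem 5.** *For all sufficiently large $j$, the highest order of a table of length $2^j$ is exactly*

$$(6.2)\qquad \lfloor j\log_32\rfloor+\lfloor(j-1)\log_32\rfloor .$$

*Every order from 2 up to this number is attained by a symmetric positive table.*

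*Proof.* Take $N=2^j$ and $p=3$, which has the smallest value of $\tau$. The reflection $i\mapsto N-1-i$ fixes one residue class modulo 3. This class contains an even number of the indices $0,\dots,N-1$, and the other two contain odd numbers. We list the fixed class first.

If $m=2a+1$, then $3^a(0,1,-1)$ is a symmetric residue vector. By (1.6) it is minimal among all residue vectors.

If $m=2a$, every residue vector is $3^{a-1}\delta'$, where $\delta'\ne0$ has sum zero and its entries are congruent modulo 3. So $\max|\delta_i'|\ge2$, and the symmetric vector $(-2,1,1)$ attains this bound.

Thus $3D_3=3D_3^{\rm sym}=T_m$, where

$$T_{2a}=2\cdot3^a,\qquad T_{2a+1}=3^{a+1}.$$

By Baker's theorem [3, Theorem 3.1] there is an absolute $K_0$ such that $|a\log3-b\log2|\ge b^{-K_0}$ for all integers $a\ge0$ and $b\ge2$. Hence $|T_m/N-1|\ge(\log N)^{-K_0-1}$ for all $m$, once $j$ is large.

If $T_m>N$, it follows that $T_m\ge N+3$, and (1.5) excludes a table. If $T_m<N$, Theorem 4 with $K=K_0+1$ gives a symmetric positive table. The sequence $T_m$ is increasing, and the number of $m\ge1$ with $T_m<2^j$ is (6.2). ∎

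**6.2. Symmetry.** The Symmetry Conjecture of [7, Section 6] states that if a table of length $N$ and exact order $m$ exists, then a symmetric table of that length and order exists. It is verified there for all $N$ when $m\le8$.

**Theorem 6.** *For every sufficiently large $m\equiv2\pmod6$ there is a length $N$ which admits a positive table of exact order $m$ but no symmetric table of order $m$, positive or not.*

*Proof.* Write $m=6a+2$, and choose $j$ with $2m\le2^j<4m$. The conditions $15\cdot2^j\mid N$ and $N\equiv1\pmod7$ define a progression with difference below $420m$. So for large $m$ we can choose such an $N$ with

$$1.1\cdot7^{a+1}\le N\le1.9\cdot7^{a+1}.$$

The only odd prime powers with $\tau(q)<\tau(7)$ are 3 and 5, so Theorem 4 applies with $p=7$. The class 0 modulo 7 contains an even number of indices, and the other six classes contain odd numbers. The reflection acts on the classes by $i\mapsto-i$.

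Let $\delta_i=7^a\left(\frac i7\right)$, with the Legendre symbol. This vector has sum zero and the right parities. By Gauss' evaluation $\delta(\zeta)=7^a\sqrt{-7}$, which is divisible by $(1-\zeta)^{6a+3}$. So $\delta$ is a residue vector, and $7D_7\le7^{a+1}\le N/1.1$. Theorem 4 gives a positive table, and its order is exactly $m$ by Section 1.

Since $m$ is even, a symmetric residue vector has the form $7^a\delta'$ with $\delta'_{-i}=\delta'_i$, by (1.6). The numbers $\delta_1',\delta_2',\delta_3'$ are odd, so $\delta_0'=-2(\delta_1'+\delta_2'+\delta_3')$ has modulus at least 2. Hence $7D_7^{\rm sym}\ge2\cdot7^{a+1}\ge N+7$, and (1.5) excludes a symmetric table. ∎
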